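# Characterization of the linear families of classical and classical-quantum channels with closed-form capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muroga's formula and its quantum extension by Hayashi give the channel capacity without iteration when the outputs form a basis of the whole space and the optimal input has full support. We replace the whole space by an arbitrary space $L$ spanned by density matrices. We determine exactly when the capacity has a closed form on some open set of channels whose outputs form a basis of $L$ and whose optimal input has full support. A closed form may contain constants depending on $L$, algebraic functions, exponentials, logarithms, integrals, and solutions of linear differential equations.

The criterion has two parts. First, the spectrum-preserving linear maps of $L$ must move every element into one commutative subspace. Second, the classical family defined by that subspace must satisfy a triangularity condition over the rationals. When both hold, one algorithm calculates the capacity with algebraic functions, exponentials, and logarithms only. Every unitary representation of a compact Lie group gives a family satisfying the criterion. In contrast, it fails for every span of two noncommuting states, and for every span of $d^2-1$ linearly independent states in dimension $d\ge3$.

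## I. Introduction

The capacity of a classical channel [1] or a classical-quantum (cq-) channel [2], [3] is the maximum of the mutual information. It is usually approximated by iteration [4]–[6]. For a classical channel with an invertible transition matrix, Muroga [7] found an exact formula, valid when the input weights that it produces are nonnegative; see also [8]. Hayashi [9] derived such an algorithm from information geometry and extended it to cq-channels with $d^2$ linearly independent outputs in dimension $d$.

With fewer outputs, the references [9], [10] reduce the calculation to a convex minimization, which they solve analytically in special cases. The reference [9] leaves the removal of its conditions as a future problem.

The structural conditions in [7], [9] concern the linear span $L$ of the outputs. We therefore ask which spaces $L$ admit an analytical calculation by any method. This paper gives a necessary and sufficient condition (Theorem 1). It applies to formulas that hold on an open set of channels whose outputs form a basis of $L$ and whose optimal input has full support.

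The main point is that a closed form forces symmetry. Although no group is assumed, a closed form implies that every element of $L$ can be moved into a fixed commutative subspace by a linear map of $L$ that preserves all spectra. By a theorem of Dadok [11], the resulting orbits come from a Riemannian symmetric space. The remaining classical problem has a closed form exactly when its equations can be solved one monomial at a time. These two reductions give an algorithm that works for every span for which any closed form exists.

Our proof uses the method of differential forms due to Ax [12] and Rosenlicht [13]. The new ingredient is a matrix $T$ that records the angles, in the Kubo–Mori–Bogoliubov metric, between $L$ and the algebra generated by the optimal output state. A closed form makes $T$ triangular with diagonal entries $0$ and $1$. Since $T$ is self-adjoint, it is then a projection, and this produces the symmetry.

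Section II formulates the problem. Section III states the characterization and the algorithm, and Section IV applies them to examples. Section V compares them with earlier work, and Section VI lists remaining problems. The longer proofs are in the appendices.

## II. Capacity on a fixed linear span

### A. Reduction to one equation

A cq-channel is a list $W=(W_1,\ldots,W_n)$ of $d\times d$ density matrices. A classical channel is the case of diagonal matrices. We use natural logarithms and write $H(\rho):=-\operatorname{Tr}\rho\log\rho$ and $D(\rho\|\sigma):=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. The capacity is [2], [3]
$$
C(W)=\max_Q\sum_xQ(x)D\Big(W_x\Big\|\sum_{x'}Q(x')W_{x'}\Big)=\min_\sigma\max_xD(W_x\|\sigma).\tag{1}
$$
We assume the following condition.

**(A)** $W_1,\ldots,W_n$ are linearly independent, $n\ge2$, and their real span $L$ contains a positive definite matrix.

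At a vertex of the polytope of optimal inputs, the outputs in the support are linearly independent. Hence, after restricting the input and output systems, every channel of positive capacity satisfies (A) and has an optimal input of full support.

From now on, $L$ is any space of Hermitian matrices of dimension $n\ge2$ that contains a positive definite matrix. Let $\pi$ be the orthogonal projection onto $L$ for the inner product $\operatorname{Tr}XY$. Let $L_+$ be the set of positive definite elements of $L$, and let $\mathcal M$ be the set of density matrices in $L_+$. For $h\in L$, define
$$
Z(h):=\max_{\rho\in L,\ \rho\ge0}\operatorname{Tr}\rho\,(h-\log\rho+I).\tag{2}
$$

**Lemma 1.** The maximizer $\rho(h)$ in (2) is the unique solution in $L_+$ of
$$
\pi(\log\rho)=h.\tag{3}
$$
The map $h\mapsto\rho(h)$ is an analytic diffeomorphism from $L$ onto $L_+$. Also, $Z(h)=\operatorname{Tr}\rho(h)$ and $\nabla Z(h)=\rho(h)$.

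*Proof.* The objective is strictly concave and tends to $-\infty$ at infinity. At a singular matrix, its derivative toward an element of $L_+$ is $+\infty$. Thus the maximizer is the unique stationary point in $L_+$, which gives (3). The Hessian is negative definite, so the analytic inverse function theorem applies. The last two identities follow by substitution and differentiation. ∎

Define $h_W\in L$ and real numbers $\widehat Q(x)$ by
$$
\operatorname{Tr}W_xh_W=-H(W_x),\qquad \rho(h_W)=Z(h_W)\sum_x\widehat Q(x)W_x.\tag{4}
$$
The state $\sigma=\rho(h_W)/Z(h_W)$ satisfies $D(W_x\|\sigma)=\log Z(h_W)$ for all $x$. Therefore (1) gives
$$
C(W)=\log Z(h_W)\quad\text{when }\widehat Q(x)\ge0\text{ for all }x.\tag{5}
$$
Conversely, an optimal input of full support equalizes these divergences, so it equals $\widehat Q$. This is the reduction of [9], [10], written with unnormalized matrices.

Let $\mathcal W(L)\subset\mathcal M^n$ be the open set of channels that satisfy (A) and have $\widehat Q(x)>0$ for all $x$. This set is nonempty. Indeed, choose $\sigma\in\mathcal M$ and matrices $Y_1,\ldots,Y_n$ that span the traceless part of $L$ and sum to zero. For small $\epsilon>0$, choose $t_x>0$ with $D(\sigma+t_xY_x\|\sigma)=\epsilon$. The channel $W_x=\sigma+t_xY_x$ has $\rho(h_W)=e^\epsilon\sigma$, and $\widehat Q(x)$ is proportional to $1/t_x$.

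### B. Closed forms

Let $z=(z_1,\ldots,z_p)$ be real variables, and put $\partial_a:=\partial/\partial z_a$. On a nonempty connected open set, consider a tower of fields
$$
\mathbb C(z)\subset F_1\subset\cdots\subset F_s
$$
whose elements are quotients of complex-valued analytic functions. We require each field to be generated over the preceding one by either of the following:

- one algebraic element;
- the entries of an invertible matrix $U$ such that all entries of all $(\partial_aU)U^{-1}$ lie in the preceding field.

A function *has a closed form* if its restriction to some nonempty connected open subset of its domain belongs to such a tower. The second operation includes exponentials, logarithms, and indefinite integrals. It also includes substitution into solutions of linear differential equations with rational coefficients, such as hypergeometric functions. A closed form is *elementary* if it uses only algebraic elements, exponentials, and logarithms.

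This definition also covers algorithms with a bounded number of these operations and of sign tests. After the open set is shrunk, each tested function has constant sign or vanishes identically, so the algorithm follows one branch.

## III. Characterization and algorithm

### A. Two conditions

Let $G$ be the group of linear maps $g:L\to L$ such that $g(Y)$ and $Y$ have the same eigenvalues, with multiplicities, for all $Y\in L$. Such maps preserve $\operatorname{Tr}Y^2$, so $G$ is a compact algebraic subgroup of the orthogonal group of $L$. We do not require them to be unitary conjugations.

**(B)** There is a subspace $\mathcal S\subset L$ of mutually commuting matrices such that $G\mathcal S=L$.

We call such an $\mathcal S$ a *section*. Classical channels satisfy (B) with $\mathcal S=L$.

Let $m$ be the largest number of distinct eigenvalues of an element of $L$, and call an element *generic* if it attains $m$. The generic elements form the complement of a proper algebraic subset. For a generic $\rho$ with spectral decomposition $\rho=\sum_{i=1}^m\lambda_iP_i$, put
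$$
\nu_i:=\operatorname{Tr}P_i,\qquad \mathcal D_\rho:=\operatorname{span}_{\mathbb R}\{P_i\},\qquad X_c:=\sum_i\frac{c_i}{\nu_i}P_i\quad(c\in\mathbb R^m).
$$
Let $E_\rho$ be the orthogonal projection onto $\mathcal D_\rho$. Near a generic element, $\lambda_i$ and $P_i$ are analytic and algebraic functions of $\rho$. Differentiating $\rho P_i=\lambda_iP_i$ gives
$$
P_iYP_i=\lambda_i'(Y)P_i\qquad(Y\in L),\tag{6}
$$
where $\lambda_i'(Y)$ is the derivative in the direction $Y$.

**Lemma 2.** The following are equivalent.

- (a) Condition (B) holds.
- (b) $[\pi(Y^r),Y]=0$ for all $Y\in L$ and $r=0,\ldots,d-1$.
- (c) $E_\rho(L)\subset L$ for all $\rho$ in some nonempty open set of generic elements.

In this case, $E_\rho(L)\subset L$ for every generic $\rho$. The sections are exactly the spaces $L\cap\mathcal D_\rho=\pi(\mathcal D_\rho)$ with $\rho$ generic, and $G$ permutes them transitively.

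The proof is in Appendix B. Part (b) tests Condition (B) by finitely many polynomial identities.

Assume (B), fix a generic element, and define
$$
V:=\{(\operatorname{Tr}P_iY)_{i=1}^m\mid Y\in L\}\subset\mathbb R^m.
$$
This is the span of the classical channel obtained by the measurement $\{P_i\}$. The map $q\mapsto X_q$ identifies $V$ with the corresponding section. Up to the order of coordinates, $V$ does not depend on the section, because $G$ preserves characteristic polynomials. For $k\in\mathbb Z^m$, we regard the monomial $q^k$ as a rational function of $q\in V$.

**(C)** There are linearly independent vectors $k_1,\ldots,k_m\in\mathbb Z^m$ such that each $k_j$ satisfies at least one of the following.

- (C1) $k_j\in V+\operatorname{span}_{\mathbb R}\{k_1,\ldots,k_{j-1}\}$.
- (C2) The function $q^{k_j}$ on $V$ is algebraic over $\mathbb R(q^{k_1},\ldots,q^{k_{j-1}})$.

Both requirements remain true when the span of the earlier vectors is enlarged. Hence the vectors can be chosen greedily: if (C) holds, every partial sequence extends to a complete one.

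### B. Main theorem

**Theorem 1.** Let $L$ be a space of $d\times d$ Hermitian matrices of dimension $n\ge2$ that contains a positive definite matrix. The following are equivalent.

- (i) The function $C(W)$ on $\mathcal W(L)$ has a closed form.
- (ii) For some affine map $z\mapsto h(z)$ from $\mathbb R^p$ onto $L$, the function $Z(h(z))$ has a closed form.
- (iii) Conditions (B) and (C) hold.

In this case, $\rho(h)$ can be calculated for every $h\in L$ by semialgebraic operations and a total of at most $d$ exponentials and logarithms, with constants depending only on $L$. Algorithm 1 then calculates $C(W)$ whenever the outputs form a basis of $L$ and $\widehat Q\ge0$.

Statement (ii) has two further interpretations.

First, fix one channel satisfying (A) and subtract a cost $\sum_xQ(x)z_x$ from the mutual information. When the optimal input has full support, the maximum is $\log Z(h(z))$, where $\operatorname{Tr}W_xh(z)=-H(W_x)-z_x$. Thus the theorem also decides whether an individual channel has a closed form as a function of its costs.

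Second, for $\tau>0$ we have
$$
\min_{\sigma\in\mathcal M}D(\sigma\|\tau)=-\log Z(\pi(\log\tau)).\tag{7}
$$
Thus the theorem characterizes the mixture families whose information projection has a closed form as a function of $\log\tau$.

---

**Algorithm 1: Exact capacity under Conditions (A), (B), and (C)**

**Step 1.** Solve the linear equations in (4) for $h=h_W$.

**Step 2.** Find $g\in G$ with $g(h)\in\mathcal S$. For $y\in V$, put $\eta(y):=\operatorname{Tr}X_y\,g(h)+\sum_iy_i\log\nu_i$.

**Step 3.** For $j=1,\ldots,m$, calculate $u_j$ and $v_j$ as follows.

- Under (C1), write $k_j=y+\sum_{i<j}a_ik_i$ with $y\in V$. Set $u_j:=\eta(y)+\sum_{i<j}a_iu_i$ and $v_j:=e^{u_j}$.
- Otherwise, set $v_j:=\psi_j(v_1,\ldots,v_{j-1})$ and $u_j:=\log v_j$. Here $\psi_j$ is the semialgebraic function satisfying $q^{k_j}=\psi_j(q^{k_1},\ldots,q^{k_{j-1}})$ for all positive $q\in V$.

**Step 4.** Find the positive vector $q$ with $q^{k_j}=v_j$ for all $j$ by taking rational powers. Set $\rho:=g^{-1}(X_q)$.

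**Step 5.** Expand $\rho$ in the basis $W_1,\ldots,W_n$. If all coefficients are nonnegative, output $\log\sum_iq_i$. Otherwise, report that the optimal input does not have full support.

---

*Proof that (iii) implies the other assertions.* The element $g$ in Step 2 can be chosen as a semialgebraic function of $h$ [14]. The invariance of (2) gives $\rho(h)=g^{-1}(\rho(g(h)))$.

Apply Lemma 1 to $\mathcal S$. It gives a positive $X_q\in\mathcal S$ such that the projection of $\log X_q$ onto $\mathcal S$ is $g(h)$. By Lemma 2, $\pi(\log X_q)$ already lies in $\mathcal S$. Hence $\rho(g(h))=X_q$, where $q$ is the unique positive element of $V$ satisfying
$$
y\cdot\log q=\eta(y)\qquad(y\in V).\tag{8}
$$
Consequently, Step 3 gives $u_j=k_j\cdot\log q$, provided that each $\psi_j$ is well defined.

To check this, regard $k_j\cdot\log q$ as a function of $\eta\in V^*$ through the diffeomorphism (8). Put $V_j:=V\cap\operatorname{span}_{\mathbb R}\{k_1,\ldots,k_j\}$. We show by induction that this function depends only on $\eta|_{V_j}$.

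Under (C1), the claim holds because the vector $y$ in Step 3 lies in $V_j$. Under (C2), the differential of $q^{k_j}$ is a combination of the earlier differentials on a dense set. By continuity, its derivative vanishes along every fiber of $\eta\mapsto\eta|_{V_{j-1}}$. These fibers are affine spaces, so $q^{k_j}$ depends only on $\eta|_{V_{j-1}}$. This completes the induction.

By (8), the restriction $\eta|_{V_{j-1}}$ is determined by $u_1,\ldots,u_{j-1}$. Hence $\psi_j$ is single-valued. Its graph is a rational image of a polyhedral cone, so it is semialgebraic.

Finally, Step 3 uses $m\le d$ exponentials and logarithms. Semialgebraic functions are analytic and algebraic on the cells of a finite decomposition [14]. Therefore (i) and (ii) hold, with elementary closed forms. ∎

Appendix C proves that each of (i) and (ii) implies (iii). In particular, allowing integrals and linear differential equations does not enlarge the class of solvable spans.

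An orthogonal representation is *polar* if some subspace meets every orbit and is orthogonal to the orbits wherever it meets them. Dadok [11] proved that a polar representation of a compact connected group has, after its fixed vectors are split off, the same orbits as the isotropy representation of a Riemannian symmetric space. Appendix B shows that (B) makes the identity component $G^0$ of $G$ polar. This gives the following.

**Corollary 1.** If $C(W)$ has a closed form on $\mathcal W(L)$, then the $G^0$-orbits in the orthogonal complement of the fixed vectors are, up to isometry, those of the isotropy representation of a Riemannian symmetric space.

## IV. Example

We call $L$ *solvable* when it satisfies the equivalent statements of Theorem 1.

### A. Rational families and compact Lie groups

Let $\mathbf 1^\perp\subset\mathbb R^m$ be the space of vectors with coordinate sum zero.

**Lemma 3.** If $V\cap\mathbf 1^\perp$ is spanned by rational vectors, then (C) holds.

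*Proof.* Begin with a basis of $V\cap\mathbf 1^\perp$ consisting of integer vectors. These satisfy (C1). Their monomials have independent differentials on $V$, because the form $\sum_ic_ic_i'/q_i$ is positive definite. They therefore form a transcendence basis of the field of homogeneous rational functions of degree zero on $V$. Hence we can extend the sequence to a basis of $\mathbf 1^\perp$ by (C2). Since $V+\mathbf 1^\perp=\mathbb R^m$, any last vector satisfies (C1). ∎

In particular, every classical span with a rational basis is solvable. The next corollary gives noncommutative examples.

**Corollary 2.** Let $L$ be spanned by $I$ and the Hermitian generators of a unitary representation of a compact Lie group, with $\dim L\ge2$. Then $L$ is solvable.

*Proof.* By the maximal torus theorem, $I$ and the generators of a maximal torus span a section. The $P_i$ project onto the weight spaces. The weights are integral, so $V$ has a rational basis and Lemma 3 applies. ∎

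For example, let $J=(J_1,J_2,J_3)$ be the spin-one matrices. Consider four linearly independent states
$$
W_x=\tfrac13I+w_x\cdot J,\qquad w_x\in\mathbb R^3.
$$
The quantum algorithm of [9] requires nine states in this dimension. Here we solve the four linear equations $\theta+w_x\cdot v=-H(W_x)$ for $(\theta,v)\in\mathbb R\times\mathbb R^3$.

Put $\rho=aI+b\,(v/|v|)\cdot J$. Then (3) becomes
$$
a(a^2-b^2)=e^{3\theta},\qquad \frac{a+b}{a-b}=e^{|v|}.
$$
Consequently,
$$
C(W)=\log3+\theta+\frac23\log\cosh\frac{|v|}2,
$$
provided that $\frac13\tanh(|v|/2)\,v/|v|$ lies in the convex hull of the $w_x$. For $v=0$, this point is understood to be the origin.

### B. Two inputs, or a qubit output

A section has dimension at least two. Otherwise, all states in $\mathcal M$ would have the same spectrum, contrary to the strict concavity of the entropy.

**Corollary 3.** Let $W=(W_1,W_2)$ satisfy (A). Its span is solvable if and only if both of the following hold.

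1. $W_1$ and $W_2$ commute.
2. After the classical outputs with equal ratios $W_1(y):W_2(y)$ are merged, $W_1-W_2$ is a real multiple of an integer vector.

*Proof.* A section must equal $L$, so (B) is equivalent to commutativity. The merging preserves the mutual information of every channel in $L$, so it preserves statement (i). We may thus assume that the coordinates $q_i$ are pairwise nonproportional linear forms on $V=L$. Sufficiency follows from Lemma 3.

Assume (C). By unique factorization, $q^k$ is nonconstant for $k\ne0$. Hence $k_1\in V$. If its coordinate sum $s_1$ is zero, it is proportional to $W_1-W_2$, as required.

Otherwise, let $s_2$ be the coordinate sum of $k_2$. The monomial $q^{s_1k_2-s_2k_1}$ is nonconstant and has degree zero. It is therefore algebraically independent of $q^{k_1}$, whose degree is nonzero. So $k_2$ cannot satisfy (C2), and it lies in $V$. Now $s_1k_2-s_2k_1$ is the required integer vector. ∎

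**Corollary 4.** For $d=2$, the space $L$ is solvable if and only if $I\in L$.

*Proof.* A two-dimensional commutative space of $2\times2$ Hermitian matrices contains $I$. Conversely, if $I\in L$, the orthogonal transformations of the Bloch vectors in $L$ give (B), and $V=\mathbb R^2$. ∎

### C. Families without a closed form

We first record a consequence of Lemma 2.

**Lemma 4.** Suppose that some element of $L$ commutes with no nonzero element of $L^\perp$. If (B) holds, then $Y^2\in L$ for all $Y\in L$.

*Proof.* The assumption holds on a dense open subset of $L$. For a generic $\rho$ in that subset, $E_\rho(L^\perp)\subset L^\perp\cap\mathcal D_\rho=\{0\}$. Hence $\mathcal D_\rho\subset L$, and in particular $\rho^2\in L$. The claim follows by continuity. ∎

**Corollary 5.**

1. For $d\ge3$, no $L$ of dimension $d^2-1$ is solvable.
2. Consider a bipartite system with both dimensions at least two, and a state $\sigma_1>0$ on the first system. The space $L=\{Y\mid\operatorname{Tr}_2Y\in\mathbb R\sigma_1\}$ is not solvable.
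3. For $2\le n\le d^2-1$, the solvable spaces lie in a proper algebraic subset of the Grassmannian of $n$-dimensional spaces of Hermitian matrices.

*Proof.* 1) Write $L=F^\perp$. The matrix $F$ is not scalar, so its commutant has codimension at least two, and Lemma 4 applies. Under (B), the quadratic form $\operatorname{Tr}FY^2$ vanishes on a hyperplane, so it has rank at most two. In terms of the eigenvalues $f_i$ of $F$, this rank is the number of ordered pairs $(i,j)$ with $f_i+f_j\ne0$.

If all $f_i$ are nonzero, there are at least $d\ge3$ such pairs. If $f_i\ne0=f_j$, the pairs $(i,i),(i,j),(j,i)$ give three. Both cases are contradictions.

2\) Here $L^\perp=\{F\otimes I\mid\operatorname{Tr}F\sigma_1=0\}$. Choose Hermitian $A_1,A_2$ with scalar joint commutant, and linearly independent traceless Hermitian $B_1,B_2$. The element $A_1\otimes B_1+A_2\otimes B_2$ satisfies the assumption of Lemma 4. For a rank-one projection $P$, the matrix $P\otimes B_1$ lies in $L$, but its square does not.

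3\) The case $r=0$ of Lemma 2(b) is an algebraic condition on $L$, so it suffices to violate it once. Choose a nonscalar diagonal $A>0$ with $\operatorname{Tr}A^2=\operatorname{Tr}A$. Choose a Hermitian $Y$ with zero diagonal and $[A,Y]\ne0$. There is an $n$-dimensional $L$ with $A,Y\in L\subset(I-A)^\perp$. It has $\pi(I)=A$, which does not commute with $Y$. ∎

By part 1, the quantum algorithm of [9] has no counterpart for any span obtained by deleting one input when $d\ge3$. Part 3 contrasts with the classical case, where solvable spans are dense by Lemma 3.

## V. Comparison

Muroga's formula is the case $L=V=\mathbb R^d$ of Algorithm 1. The further classical case solved in [9], with constraints on disjoint pairs of outputs, reduces to it by merging outputs. Hayashi's quantum algorithm is the case in which $L$ contains all Hermitian matrices and Step 2 is diagonalization. Theorem 1 identifies all other spans that admit a closed form.

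Algorithm 1 may need roots of polynomials of high degree. We make no claim that it is faster than the iterative methods [4]–[6].

Reduction of a convex problem by a given symmetry is well known. Our Step 2 is of the kind studied by Lewis [15], and related structures for spectral functions appear in [16], [17]. Theorem 1 supplies a converse for the capacity: a closed form implies the symmetry.

He, Saunderson, and Fawzi [18] note that the mirror descent step for the quantum rate-distortion function has no closed form in general, and they compute it numerically. This step is a projection (7) onto the states with a fixed marginal. Corollary 5 proves that this projection has no closed form on any open set of matrices $\log\tau$, for any full-rank marginal. Its classical counterpart is a single rescaling.

The negative results of Boche, Schaefer, and Poor [19] concern Turing computability of optimal inputs, which is a different question from the existence of a formula.

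## VI. Conclusion and future study

For linearly independent outputs and an optimal input of full support, we have characterized the spans on which the capacity has a closed form. One elementary algorithm covers all of them.

The theorem does not exclude formulas on lower-dimensional subsets of $\mathcal W(L)$, such as sets of covariant channels. It also does not address the search for the optimal support. It remains to determine when the algebraic functions can be replaced by radicals, and to find corresponding criteria for Gallager's function and the wire-tap capacity.

## Appendix A. Summary of differential algebra

Let $N\supset\mathbb C$ be an algebraically closed field with commuting derivations $\partial_1,\ldots,\partial_p$ whose common kernel is $\mathbb C$. Let $F$ be a subfield that contains $\mathbb C$ and is stable under the derivations. We write $\Omega_F$ for the $N$-vector space of Kähler differentials of $N$ over $F$. We use the following facts from [12], [13].

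**(F1)** In $\Omega_F$, we have $\mathrm du=0$ if and only if $u$ is algebraic over $F$. For $F'\supset F$, the space $\Omega_{F'}$ is the quotient of $\Omega_F$ by the span of the differentials of generators of $F'$. Each derivation acts on $\Omega_F$ by $\partial_a(u\,\mathrm dv)=(\partial_au)\,\mathrm dv+u\,\mathrm d(\partial_av)$.

A form is *horizontal* if every $\partial_a$ annihilates it.

**(F2)** The $N$-linear relations among horizontal forms are spanned by relations with coefficients in $\mathbb C$.

This follows by normalizing one coefficient of a shortest relation to $1$ and applying the derivations.

**(F3)** Suppose that $\gamma_s\in\mathbb C$ are linearly independent over $\mathbb Q$ and that $\sum_s\gamma_s\,\mathrm du_s/u_s=\mathrm dv$ in $\Omega_F$. Then $\mathrm dv=0$ and all $\mathrm du_s=0$ [13, Proposition 4].

Every complex vector can be written as $\sum_s\gamma_sk^{(s)}$ with integer vectors $k^{(s)}$ and with $\gamma_s$ linearly independent over $\mathbb Q$. We call this an *integer decomposition*.

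**Lemma 5.** Let $F$ be algebraically closed. Let $U$ be an invertible matrix over $N$ such that all $(\partial_aU)U^{-1}$ have entries in $F$. There are $t_1,\ldots,t_r\in F(U)$ with the following properties.

1. For each $b$, either all $\partial_at_b$ lie in $F$ or all $(\partial_at_b)/t_b$ lie in $F$.
2. A closed horizontal form in $\Omega_F$ that vanishes in $\Omega_{F(U)}$ also vanishes in $\Omega_{F(t_1,\ldots,t_r)}$.

*Proof.* The extension $F(U)/F$ is a Picard–Vessiot extension. Since $F$ is algebraically closed, the torsor theorem [20, Theorem 1.28 and Appendix D] gives $U=AU_0$. Here $A$ is invertible over $F$, and $U_0$ is a generic point over $F$ of a connected linear algebraic group $\mathcal G$ defined over $\mathbb C$.

The entries of $U^{-1}\mathrm dU=U_0^{-1}\mathrm dU_0$ are horizontal by direct differentiation. Over $N$, they span the kernel of $\Omega_F\to\Omega_{F(U)}$. Over $\mathbb C$, they span the left-invariant forms on $\mathcal G$. By (F2), a form as in property 2 is left-invariant. Since it is closed, the Maurer–Cartan equation shows that it annihilates the derived Lie algebra. It therefore comes from $\mathcal G/[\mathcal G,\mathcal G]$.

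This quotient is a product of additive and multiplicative groups. Let $t_b$ be its coordinates, evaluated at $U_0$. Our form is a constant combination of the corresponding forms $\mathrm dt_b$ or $\mathrm dt_b/t_b$, which proves property 2. These forms are left-invariant, hence horizontal. Thus $\mathrm d(\partial_at_b)=0$ or $\mathrm d((\partial_at_b)/t_b)=0$, respectively, and (F1) proves property 1. ∎

## Appendix B. Proof of Lemma 2

Let $\mathfrak g$ be the Lie algebra of $G$. Since $G$ preserves $\operatorname{Tr}Y^{r+1}$, we have
$$
\operatorname{Tr}Y^r\xi(Y)=0\qquad(Y\in L,\ \xi\in\mathfrak g,\ r\ge0).\tag{9}
$$

**(c) implies (b).** If $E_\rho(L)\subset L$, the orthogonal projections $E_\rho$ and $\pi$ commute. Hence $\pi(\rho^r)$ lies in $\mathcal D_\rho$ and commutes with $\rho$. This polynomial identity extends from an open set to $L$.

**(b) implies (c).** Let $\rho$ be any generic element. The elements of $\pi(\mathcal D_\rho)$ lie in $L$ and commute with $\rho$. By (6), they lie in $\mathcal D_\rho$. Thus $\pi$ and $E_\rho$ commute, and $E_\rho(L)=\pi(\mathcal D_\rho)=L\cap\mathcal D_\rho$.

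**(b) implies (a).** For a skew-Hermitian matrix $K$, define the linear map $\xi_K(Y):=\pi([K,Y])$ on $L$. For $r=0,\ldots,d-1$,
$$
\operatorname{Tr}Y^r\xi_K(Y)=\operatorname{Tr}K[Y,\pi(Y^r)]=0.
$$
The flow of $\xi_K$ therefore preserves the first $d$ power sums of the eigenvalues. Hence $\xi_K\in\mathfrak g$.

Fix a generic $\rho$ and put $\mathcal S:=L\cap\mathcal D_\rho$. If $Y\in L$ is orthogonal to $\mathcal S$, then $E_\rho(Y)=0$. By (6), all $P_iYP_i$ vanish. Therefore
$$
Y=[K,\rho]=\xi_K(\rho),\qquad K:=\sum_{i\ne j}\frac{P_iYP_j}{\lambda_j-\lambda_i}.
$$
Together with (9), this gives the orthogonal decomposition
$$
L=\mathcal S\oplus\mathfrak g\rho.\tag{10}
$$

Given $h\in L$, choose $g\in G^0$ maximizing $\operatorname{Tr}\rho\,g(h)$. Then $g(h)$ is orthogonal to $\mathfrak g\rho$, so it lies in $\mathcal S$. Thus $\mathcal S$ is a section. Moreover, (10) holds at all generic elements of $\mathcal S$, which are dense in $\mathcal S$. By continuity, $\mathcal S$ is everywhere orthogonal to the orbits, so the action of $G^0$ is polar.

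**(a) implies (b).** Let $\mathcal S$ be a section, and let $\mathcal D$ be the real algebra generated by $\mathcal S$ and $I$. Apply Sard's theorem to the surjection $G\times\mathcal S\to L$. It gives $\mathcal S+\mathfrak g\rho=L$ for all $\rho$ in a nonempty open subset of $\mathcal S$.

Choose such a $\rho$ that generates $\mathcal D$. It is generic, because $G\mathcal S=L$. By (9), $\mathfrak g\rho$ is orthogonal to $\mathcal D$. Hence $\pi(\mathcal D)=\mathcal S=L\cap\mathcal D_\rho$.

A theorem of Motzkin and Taussky [21] states that two Hermitian matrices commute if the eigenvalues of their linear combinations are linear forms in the coefficients. Thus $g(\mathcal S)$ is commutative for each $g\in G$, and it is again a section. Every $Y\in L$ lies in one of these sections. By the preceding paragraph, $\pi(Y^r)$ lies in the same section, which proves (b).

Finally, by (10), a section is determined by any of its generic elements. Since each section meets every orbit, $G$ permutes the sections transitively. ∎

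## Appendix C. Proof of necessity in Theorem 1

Assume (i) or (ii). In case (i), the variables $z$ are affine coordinates on $\mathcal M^n$, and $h=h_W$.

**Step 1: A tower containing the optimal state.**

In case (i), vary $W_x$ in a traceless direction $Y\in L$. Differentiating (4) gives
$$
\operatorname{Tr}W_{x'}\,\delta h=\delta_{x,x'}\operatorname{Tr}Y(\log W_x-h).\tag{11}
$$
For $Y=W_x-W_y$ with $y\ne x$, the last trace equals $D(W_y\|W_x)>0$. Hence $W\mapsto h_W$ is a submersion. In the same direction, Lemma 1 and (5) give
$$
\delta C=\widehat Q(x)D(W_y\|W_x).\tag{12}
$$

In either case, shrink the open set so that $\rho=\rho(h)$ is generic. Its values fill an open set $\mathcal U\subset L_+$. In case (i), also arrange that all $W_x$ are generic, and list their eigenvalues as $\mu_b$. Define
$$
F_0:=\mathbb C\big(z,(\mu_b)_b,(\log\mu_b)_b\big).
$$
In case (ii), the list of the $\mu_b$ is empty. The field $F_0$ is stable under differentiation and contains the entries of $h$.

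Adjoin $F_0$ to the assumed tower. By (4) and (12) in case (i), or by $\rho=\nabla Z$ in case (ii), we can extend the tower so that it contains $\rho$. We extend it further to contain the eigenvalues $\lambda_i$ of $\rho$ and $\ell_i:=\log\lambda_i$.

Let $N$ be an algebraic closure of the last field. The derivations extend to $N$, and its constants remain $\mathbb C$.

**Step 2: The matrix $T$.**

The Kubo–Mori–Bogoliubov inner product at $\rho$ is
$$
\langle X,Y\rangle_\rho:=\sum_{i,j}\kappa_{ij}\operatorname{Tr}XP_iYP_j,\qquad
\kappa_{ii}:=\frac1{\lambda_i},\quad \kappa_{ij}:=\frac{\ell_i-\ell_j}{\lambda_i-\lambda_j}\ \ (i\ne j).
$$
The map $E_\rho$ is also an orthogonal projection for this inner product. Let $\Gamma_\rho$ be the orthogonal projection onto $L$ for this inner product. Define the $m\times m$ matrix $T$ by
$$
X_{Tc}=E_\rho\Gamma_\rho X_c,\quad\text{that is,}\quad(Tc)_i=\operatorname{Tr}P_i\,\Gamma_\rho(X_c).
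$$
Its entries are analytic functions and belong to $N$.

Let $F\subset N$ be a differential field containing $F_0$. In $\Omega_F$, put
$$
\alpha_i:=\mathrm d\lambda_i/\lambda_i,\qquad\omega_i:=\alpha_i-\mathrm d\ell_i.
$$
These are algebraic differentials, so $\omega_i$ need not vanish. It is closed, and it is horizontal because $\partial_a\ell_i=(\partial_a\lambda_i)/\lambda_i$.

Applying $\mathrm d$ to $\rho P_j=\lambda_jP_j$ gives
$$
P_i(\mathrm d\rho)P_j=(\lambda_j-\lambda_i)P_i\,\mathrm dP_j+\delta_{i,j}(\mathrm d\lambda_j)P_j.
$$
The same identity holds with $\log\rho$ and $\ell$ in place of $\rho$ and $\lambda$. Comparing the two, we obtain
$$
\mathrm d(\log\rho)=\sum_{i,j}\kappa_{ij}P_i(\mathrm d\rho)P_j-\sum_i\omega_iP_i.
$$
For $Y\in L$, the quantity $\operatorname{Tr}Y\log\rho=\operatorname{Tr}Yh$ lies in $F$, so its differential is zero. Hence
$$
\langle Y,\mathrm d\rho\rangle_\rho=\sum_i\omega_i\operatorname{Tr}P_iY.
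$$
This identity extends $N$-linearly in $Y$. Take $Y=\Gamma_\rho X_c$. Since $\mathrm d\rho$ takes values in $L$, the left side is $\langle X_c,\mathrm d\rho\rangle_\rho=c\cdot\alpha$. Thus, for $c\in\mathbb C^m$,
$$
c\cdot\alpha=(Tc)\cdot\omega,\qquad \mathrm d(c\cdot\ell)=(Tc-c)\cdot\omega.\tag{13}
$$

**Step 3: The induction statement.**

Choose a maximal sequence of linearly independent vectors $k_1,\ldots,k_r\in\mathbb Z^m$ such that
$$
(T-\epsilon_j)k_j\in\operatorname{span}_N\{k_1,\ldots,k_{j-1}\},\qquad\epsilon_j\in\{0,1\}.\tag{14}
$$
The sequence may be empty. Let $\Lambda$ and $\Lambda_N$ be its spans over $\mathbb C$ and $N$. Then $T\Lambda\subset\Lambda_N$. By maximality,
$$
k\in\mathbb Z^m,\quad\epsilon\in\{0,1\},\quad(T-\epsilon)k\in\Lambda_N\quad\Longrightarrow\quad k\in\Lambda.\tag{15}
$$

Define
$$
R(F):=\{c\in\mathbb C^m\mid c\cdot\omega=0\text{ in }\Omega_F\},
$$
and call $F$ *good* if $R(F)\subset\Lambda$. For a good field, (F2) shows that every $v\in N^m$ with $v\cdot\omega=0$ lies in $\Lambda_N$. Hence (13) and (15) give
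$$
k\in\mathbb Z^m,\quad k\cdot\alpha=0\text{ in }\Omega_F\quad\Longrightarrow\quad k\in\Lambda.\tag{16}
$$
We will show that every field in the tower is good.

**Step 4: The field $F_0$ is good.**

We use the following lemma, which is proved in Appendix D.

**Lemma 6.** In case (i), suppose that $k\cdot\ell-\sum_be_b\log\mu_b$ is constant for integer vectors $k$ and $e$. Then $k\cdot\ell$ is constant.

The kernel of $\Omega_{\mathbb C}\to\Omega_{F_0}$ is spanned by the horizontal forms $\mathrm dz_a$ and $\mathrm d\mu_b/\mu_b-\mathrm d(\log\mu_b)$. Let $c\in R(F_0)$. By (F2), the form $c\cdot\omega$ in $\Omega_{\mathbb C}$ is a constant combination of these forms. Consequently, $c\cdot\alpha-\sum_bc_b'\,\mathrm d\mu_b/\mu_b$ is exact for some constant vector $c'$.

Take an integer decomposition $(c,c')=\sum_s\gamma_s(k^{(s)},e^{(s)})$. By (F3), each $\lambda^{k^{(s)}}\mu^{-e^{(s)}}$ is constant. Then $k^{(s)}\cdot\ell$ is constant, by Lemma 6 in case (i) and directly in case (ii).

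The derivative of $k^{(s)}\cdot\ell$ on $\mathcal U$ in a direction $Y\in L$ is $\langle X_{k^{(s)}},Y\rangle_\rho$. Hence $Tk^{(s)}=0$. By (15), every $k^{(s)}$ lies in $\Lambda$, and so does $c$.

**Step 5: Each extension preserves goodness.**

Let $F$ be good. An algebraic extension does not change $\Omega_F$, so it is good.

Suppose that all $\partial_at$ lie in $F$, and let $c\in R(F(t))$. The form $\mathrm dt$ is horizontal. By (F1) and (F2), $c\cdot\omega=\gamma\,\mathrm dt$ in $\Omega_F$ for a constant $\gamma$. Thus $c\cdot\alpha$ is exact. For an integer decomposition of $c$, (F3) gives $k^{(s)}\cdot\alpha=0$ for all $s$. By (16), $c\in\Lambda$.

Suppose next that all $(\partial_at)/t$ lie in $F$, and let $c\in R(F(t))$. In the same way, we get
$$
c\cdot\alpha-\gamma\,\mathrm dt/t=\mathrm d(c\cdot\ell)\quad\text{in }\Omega_F.
$$
Take an integer decomposition $(c,\gamma)=\sum_s\gamma_s(k^{(s)},e_s)$. Then (F3) gives
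$$
k^{(s)}\cdot\alpha=e_s\,\mathrm dt/t,\qquad\mathrm d(c\cdot\ell)=0.
$$
If all $e_s$ vanish, (16) gives $c\in\Lambda$. Otherwise, assume $e_1\ne0$. Then $\gamma\ne0$, and (16) gives $e_1k^{(s)}-e_sk^{(1)}\in\Lambda$ for all $s$. Therefore
$$
c\equiv(\gamma/e_1)\,k^{(1)}\pmod\Lambda.
$$
By (13), the relation $\mathrm d(c\cdot\ell)=0$ gives $(T-1)c\in\Lambda_N$. Since $T\Lambda\subset\Lambda_N$, we get $(T-1)k^{(1)}\in\Lambda_N$. Now (15) gives $k^{(1)}\in\Lambda$, and hence $c\in\Lambda$.

Finally, consider an extension by a matrix $U$. Replace $F$ by its algebraic closure in $N$. Since $c\cdot\omega$ is closed and horizontal, Lemma 5 gives $R(F(U))=R(F(t_1,\ldots,t_r))$. The latter field is good by the two cases just treated.

Thus the last field of the tower is good. Over that field all $\omega_i$ vanish, so $\Lambda=\mathbb C^m$.

**Step 6: Conditions (B) and (C).**

By (14), every eigenvalue of $T$ is $0$ or $1$ at each $\rho\in\mathcal U$. The matrix $T$ represents the operator $E_\rho\Gamma_\rho$ on $\mathcal D_\rho$. This operator is self-adjoint, and
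$$
\langle X,E_\rho\Gamma_\rho X\rangle_\rho=\|\Gamma_\rho X\|_\rho^2\qquad(X\in\mathcal D_\rho).
$$
Its eigenvectors with eigenvalue $1$ therefore lie in $L$, and those with eigenvalue $0$ are orthogonal to $L$. Together they span $\mathcal D_\rho$. Hence $E_\rho(L)=L\cap\mathcal D_\rho$, and Lemma 2 gives (B).

Fix $\rho_0\in\mathcal U$ and its section. For $\rho=X_q$ near $\rho_0$ with $q\in V$, the projections $P_i$ are fixed. There, $T$ is the projection onto $V$ that is orthogonal for $\sum_ic_ic_i'/q_i$.

If $\epsilon_j=1$, then (14) and $Tk_j\in V$ give (C1). If $\epsilon_j=0$, write $Tk_j=\sum_{i<j}a_i(q)k_i$. Since $k_j-Tk_j$ is orthogonal to $V$, the ordinary differentials on an open subset of $V$ satisfy
$$
\mathrm d\log q^{k_j}=\sum_{i<j}a_i(q)\,\mathrm d\log q^{k_i}.
$$
The Jacobian criterion for algebraic dependence gives (C2). This proves (C). ∎

## Appendix D. Proof of Lemma 6

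Regard $u:=k\cdot\ell$ as a function of $h$. The assumption says that
$$
u(h_W)=\sum_xf_x(W_x),
$$
where each $f_x$ is a constant plus a linear combination of logarithms of eigenvalues. We may assume that this holds on a product of open sets.

Write $\nabla u(h_W)=\sum_x\beta_xW_x$. It suffices to show that all $\beta_x$ vanish. By (11), the derivative of $f_x$ at $W_x$ in a traceless direction $Y\in L$ is
$$
f_x'(W_x)[Y]=\beta_x\operatorname{Tr}Y(\log W_x-h_W).\tag{17}
$$

**Case $n\ge3$.** For $y\ne x$, equation (17) gives
$$
f_x'(W_x)[W_x-W_y]=\beta_xD(W_y\|W_x).
$$
The same identity with a third index in place of $y$ shows that $\beta_x$ does not depend on $W_y$. As a function of $W_y$, the left side is affine, while $D(W_y\|W_x)$ is strictly convex. Hence $\beta_x=0$.

**Case $n=2$.** Parametrize $\mathcal M$ affinely as $\{\sigma_t\mid t_0<t<t_1\}$, so that $W=(\sigma_a,\sigma_b)$ with $a<b$. Put
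$$
\varphi(t):=-H(\sigma_t),\qquad s(a,b):=\frac{\varphi(b)-\varphi(a)}{b-a}.
$$
Since $\rho(h+t\pi(I))=e^t\rho(h)$, the sum $\beta_1+\beta_2$ equals the coordinate sum $\kappa$ of $k$. Regarding $f_1,f_2$ as functions of the parameter, we obtain from (17)
$$
\kappa=\frac{f_1'(a)}{\varphi'(a)-s(a,b)}+\frac{f_2'(b)}{\varphi'(b)-s(a,b)}.\tag{18}
$$

By Rellich's theorem [22], the eigenvalues of a Hermitian pencil can be numbered so that they are analytic on $\mathbb R$. Thus $f_1'$ and $f_2'$ are meromorphic on $\mathbb R$ and analytic on $(t_0,t_1)$. The denominators in (18) are nonzero by strict convexity. Hence (18) extends to all $t_0<a<b<t_1$.

At each endpoint $t_j$, some eigenvalue vanishes. Every vanishing eigenvalue has a simple zero there, because the smallest eigenvalue is concave and is positive inside the interval. Therefore $|\varphi'(t)|$ tends to infinity at the rate $\bigl|\log|t-t_j|\bigr|$, while $\varphi$ stays continuous.

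Fix $b$ and let $a\downarrow t_0$. The second term in (18) has a finite limit, so $f_1'$ grows at most logarithmically. Being meromorphic, it is bounded near $t_0$. The first term in (18) therefore tends to zero, and
$$
f_2'(b)=\kappa\big(\varphi'(b)-s(t_0,b)\big).
$$
Now let $b\uparrow t_1$. The same argument shows that $f_2'$ is bounded, whereas $\varphi'$ is not. Hence $\kappa=0$ and $f_2'=0$. Then (18) gives $f_1'=0$, and (17) gives $\beta_1=\beta_2=0$. ∎
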